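# The Noise Threshold for Partitioning a Sequence into Clusters in Polynomial Time, under the Partite Hypergraph Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strongly NP-hard problem of least-squares partitioning of a sequence of $N$ points in $\mathbb R^q$ into consecutive clusters and a background centered at the origin, with bounded gaps between the selected indices. The input is a signal of this structure plus standard Gaussian noise. Let the clusters have at least $m$ points, let the gaps be at most $T$, and let $\theta$ be the squared separation of the centers. Up to logarithmic factors, the optimal solution is the true partition with high probability once $\theta\ge1+\sqrt{q/m}$. We find it in $\mathcal O(N^2(N+q))$ time, for any number of clusters, once $\theta\ge1+\sqrt{q\min\{1,T/m\}}$. The main result is a matching lower bound. Assume the partite hypergraph planted clique conjecture, and let $q$, $T$, $\theta$ be positive powers of $m$. Then no polynomial-time algorithm improves the second threshold by a power of $m$, even if every gap equals $T-1$ or $T$. If every gap equals $T$, the first threshold is attained in polynomial time.

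**Keywords:** Clustering · Quasiperiodic sequence · Gaussian noise · Exact recovery · Average-case reduction · Planted clique

## 1 Introduction

This paper concerns the problem of partitioning a sequence of Euclidean points into clusters posed by Kel'manov, Mikhailova, Khamidullin, and Khandeev [1]. Our aim is to determine the noise level up to which it can be solved in polynomial time.

The problem models the monitoring of an object whose active states recur at almost regular times and are observed in noise. One wants to know when the object was active and in which state. NP-hardness does not show that this task is difficult, because the hard inputs need not resemble noisy signals. An approximation guarantee does not show that it is easy, because in strong noise all partitions have nearly the same cost.

We give an algorithm that recovers the true partition above an explicit signal strength and is polynomial for any number of clusters. We then prove, conditionally on a known planted clique conjecture and for polynomially related parameters, that the exponent of this strength is optimal. The lower bound holds already when the time between repetitions is uncertain by a single sample.

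## 2 Problem Formulation, Complexity, and Related Problems

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_S$ for the indicator vector of a set $S$. A sequence of $N$ points of $\mathbb R^q$ is identified with a $q\times N$ matrix. A random vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables. Distances between laws are in total variation.

*Problem 1* [1]. Given $y_1,\dots,y_N\in\mathbb R^q$ and positive integers $T_{\min},T_{\max},L,M$, find nonempty sets $\mathcal M_1,\dots,\mathcal M_L\subseteq\{1,\dots,N\}$, with union $\mathcal M$, that minimize

$$F=\sum_{l=1}^L\sum_{n\in\mathcal M_l}\|y_n-\bar y(\mathcal M_l)\|^2+\sum_{n\notin\mathcal M}\|y_n\|^2 .$$

Here $\bar y(\mathcal M_l)$ is the centroid of the points indexed by $\mathcal M_l$. A partition is *feasible* if $|\mathcal M|=M$, each $\mathcal M_l$ lies entirely before $\mathcal M_{l+1}$, and all differences of consecutive elements of $\mathcal M$ lie in $[T_{\min},T_{\max}]$.

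Problem 1 is strongly NP-hard [1, 2]. It is the maximum likelihood formulation of the following task.

*Problem 2.* Let $\mathcal M_1,\dots,\mathcal M_L$ be an unknown feasible partition and $x_1,\dots,x_L\in\mathbb R^q$ unknown points. Put $z_n=x_l$ for $n\in\mathcal M_l$ and $z_n=0$ for $n\notin\mathcal M$. Given $Y=Z+W$, where $Z=(z_1,\dots,z_N)$ and $W$ is standard, find the partition.

For given $m\ge2$ and $\theta>0$, we call the signal $Z$ *admissible* if

$$|\mathcal M_l|\ge m,\quad \|x_l\|^2\ge\theta\quad(l\le L),\qquad \|x_l-x_{l+1}\|^2\ge\theta\quad(l<L).$$

*Remark 1.* Suppose that $\|x_l\|^2\le q$ for all $l$, $q/\ln N\to\infty$, and $M/N\to0$. With probability $1-o(1)$, all $\|y_n\|^2$ lie in $[q/2,5q]$. Every feasible partition is then a $(1+\mathcal O(M/N))$-approximate solution of Problem 1. So no fixed approximation factor implies anything about Problem 2 in this range.

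We compare upper and lower bounds in the following regime. The constants $\alpha,\beta,\gamma>0$ and $\lambda\ge0$ are fixed, $m\to\infty$, and

$$\begin{gathered}T_{\max}=T=\lceil m^\alpha\rceil,\quad T_{\min}=T-1,\quad \theta=m^\beta,\quad q=\lceil m^\gamma\rceil,\\ L=\lceil m^\lambda\rceil,\quad M=Lm,\quad N=MT.\end{gathered}\tag{1}$$

The lower bound is a reduction from the next problem.

*Problem 3* (partite hypergraph planted clique). A vertex set is divided into $K$ known parts of size $B$. Under the null hypothesis, each $s$-element subset is a hyperedge independently with probability $1/2$. Under the alternative, one uniformly random vertex is also chosen in each part, and all $s$-element subsets of the chosen vertices are made hyperedges. Given the hypergraph, decide which hypothesis holds.

**Conjecture 1.** *Fix $s\ge2$ and $\varepsilon>0$. Along any sequence of parameters with $K\to\infty$ and $K^{1+\varepsilon}\le B\le K^{\mathcal O(1)}$, no randomized polynomial-time test for Problem 3 has both error probabilities tending to zero.*

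This is a weak form of the partite planted clique conjectures of Brennan and Bresler [3], which assert hardness whenever the clique has size $o(\sqrt n)$ on $n$ vertices. See also [4] on the hypergraph problem. We use the conjecture for large constant $s$, and we do not know how to derive it from the planted clique conjecture for graphs.

## 3 Known and Obtained Results

For Problem 1, a 2-approximation algorithm with running time $\mathcal O(LN^{L+1}(MN+q))$ is given in [1], where faster algorithms for unbounded $L$ are asked for. For $L=1$ and fixed $q$ there is a fully polynomial approximation scheme [5]. These results concern the value of $F$ on arbitrary inputs.

Reductions from planted clique give tight *detection* thresholds for sparse principal components and submatrices [6–8]. Wang, Lou, and Pananjady [9] obtain hardness results of this type for components supported on paths of a layered graph.

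*Recovery* can be harder than detection. For submatrices and for Gaussian clustering without order constraints, the recovery threshold has been located for low-degree polynomials [10, 11]. Bresler and Jiang [12] derive a gap between detection and recovery from a partite planted clique conjecture. We know of no published reduction that reaches the recovery threshold of Problem 2 when $T\ll m$, even without the constraints on the gaps.

Put

$$\beta_0=\frac{\gamma-1}2,\qquad \beta_1=\frac{\gamma-1+\min\{\alpha,1\}}2 .$$

In regime (1), where $\beta>0$, we obtain the following classification of Problem 2.

| Signal strength | Status | Statement |
|---|---|---|
| $\beta<\beta_0$ | No algorithm recovers the partition reliably | Proposition 1 |
| $\beta_0<\beta<\beta_1$ | The optimum of Problem 1 recovers it; under Conjecture 1, no polynomial-time algorithm does | Theorems 1 and 3 |
| $\beta>\beta_1$ | It is recovered in $\mathcal O(N^2(N+q))$ time | Theorem 2 |

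The main result is Theorem 3. Its proof has to overcome two obstacles.

First, the vertices of a planted clique are independent, whereas each index of $\mathcal M$ has only two possible successors. We construct a random feasible set on many scales whose indicator is a linear image, of small norm, of a tensor power of the clique.

Second, for $T\ll m$ the sum of the $y_n$ reveals the presence of a signal far below $\beta_1$. Hardness of detection therefore cannot give the result. We first generate an instance from which the mean of the signal has been subtracted. We then restore the mean using weak noisy observations of $\mathcal M$, which the reduction samples in advance. These observations change the mean in turn, but the successive changes decrease geometrically.

Several ingredients come from earlier work. The conversion of bits into Gaussian variables is from [7, 8]. Centered linear maps of bounded norm are applied to a partite clique in [3]. Random paths built on many scales to make intersections rare go back to [13], and were used for scalar path detection in [14]. The repeated conditioning is similar in spirit to Bolthausen's method [15].

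## 4 Fundamentals of Algorithm

We first show when Problem 1 solves Problem 2. For a feasible partition $\mathcal C=(C_1,\dots,C_L)$, let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1_{C_1},\dots,\mathbf 1_{C_L}$. Then $F(\mathcal C)=\|Y(I-\Pi)\|_F^2$. Let $\mathcal C^*$ be the true partition and $\Pi^*$ its projection.

**Lemma 1.** *Let $Z$ be admissible. One can assign an integer $j\ge1$ to every feasible $\mathcal C\ne\mathcal C^*$ so that at most $(N+1)^{8j}$ partitions receive the value $j$, and*

$$\|Z(I-\Pi)\|_F^2\ge\theta j/4,\qquad \|\Pi-\Pi^*\|_F^2\le12j/m .$$

*Proof.* Let $C=\bigcup_iC_i$ and $e=|\mathcal M\setminus C|=|C\setminus\mathcal M|$. For $l<L$, at most one cluster $C_i$ meets both $\mathcal M_l$ and $\mathcal M_{l+1}$. Let $b_l$ be the size of the smaller of its two intersections, or zero if there is no such cluster. Put $b_0=b_L=0$ and $j=e+\sum_lb_l$.

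Suppose that $b_l=0$ and that $\max\mathcal M_l$ and $\min\mathcal M_{l+1}$ are consecutive elements of $C$. Then $\max\mathcal M_l$ ends one of $C_1,\dots,C_{L-1}$. This supposition fails for at most $3j$ values of $l$. Hence the sets of right ends of the first $L-1$ clusters in $\mathcal C$ and $\mathcal C^*$ differ in at most $6j$ elements. The sets $C$ and $\mathcal M$ differ in at most $2j$ elements. This gives the count, and shows that $j=0$ only for $\mathcal C^*$.

The quantity $\|Z(I-\Pi)\|_F^2$ is the cost of $\mathcal C$ on the noiseless input. Each index of $\mathcal M\setminus C$ costs at least $\theta$. For each $l$, the cluster meeting $\mathcal M_l$ and $\mathcal M_{l+1}$ contains $b_l$ disjoint pairs with one index in each set. Such a pair costs at least $\theta/2$, and an index is used in at most two pairs. The first inequality follows.

For the second inequality we use

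$$\|\Pi-\Pi^*\|_F^2=2\sum_l\frac{\|(I-\Pi)\mathbf 1_{\mathcal M_l}\|^2}{|\mathcal M_l|}.$$

Let $e_l$ count the elements of $C\triangle\mathcal M$ in the interval from $\min\mathcal M_{l-1}$ to $\max\mathcal M_{l+1}$, a missing endpoint being replaced by $1$ or $N$. Put $j_l=e_l+b_{l-1}+b_l$. Then $\sum_lj_l\le6j$, so it suffices to bound the $l$-th fraction by $j_l/m$. This is trivial if $j_l\ge m$.

Otherwise, let $U$ be the union of the clusters that have more elements in $\mathcal M_l$ than in each of $\mathcal M_{l-1}$ and $\mathcal M_{l+1}$. Such a cluster cannot extend beyond $\mathcal M_{l+1}$, since that would give $m\le e_l+b_l$. The same holds on the left. Hence $U\triangle\mathcal M_l$ consists of elements counted by $e_l$ and at most $b_{l-1}+b_l$ elements of clusters that cross the two boundaries. Thus $|U\triangle\mathcal M_l|\le j_l$. Since $\Pi\mathbf 1_U=\mathbf 1_U$, the bound follows. $\square$

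**Theorem 1.** *Let $Z$ be admissible and $\theta\ge1000\big(\ln N+\sqrt{q\ln N/m}\big)$. With probability at least $1-1/N$, the true partition is the unique optimal solution of Problem 1.*

*Proof.* With $\Phi=\|Z(I-\Pi)\|_F^2$ we have

$$F(\mathcal C)-F(\mathcal C^*)=\Phi+2\langle Z(I-\Pi),W\rangle-\operatorname{tr}\big(W(\Pi-\Pi^*)W^\top\big).$$

Put $t=20j\ln N$. Except with probability $e^{-t}$, the middle term is at least $-2\sqrt{2\Phi t}\ge-\Phi/2-4t$.

The eigenvalues of $\Pi-\Pi^*$ lie in $[-1,1]$ and sum to zero. For a standard variable $g$, $|a|\le1$, and $0<u<1/2$, we have $\ln\mathbb E e^{ua(g^2-1)}\le u^2a^2/(1-2u)$. By the Chernoff bound, the trace is at most $2\sqrt{qt}\,\|\Pi-\Pi^*\|_F+2t$ except with probability $e^{-t}$. Outside these two events, Lemma 1 gives

$$F(\mathcal C)-F(\mathcal C^*)\ge j\Big(\theta/8-120\ln N-31\sqrt{q\ln N/m}\Big)>0 .$$

The total probability of the exceptional events is at most $\sum_{j\ge1}2(N+1)^{8j}N^{-20j}\le1/N$. $\square$

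In the lower bounds we use the following centers, where $\mathbf e$ is a fixed unit vector:

$$x_1\sim\mathcal N(0,\sigma_0^2I_q),\quad\sigma_0^2=2\theta/q,\qquad x_l=(-1)^l\,3\sqrt\theta\,\mathbf e\quad(l\ge2).\tag{2}$$

In regime (1), $\theta\le\|x_1\|^2\le4\theta$ with probability $1-o(1)$, and then these centers are admissible.

**Proposition 1.** *In regime (1) with $\beta<\beta_0$, every algorithm for Problem 2 fails with probability at least $1/2-o(1)$ on some admissible signal.*

*Proof.* Take the indices $(t-1)T+1$ for $2\le t\le M$, let the first index be either $1$ or $2$, and use (2). Let $v,v'$ be the two resulting indicators of $\mathcal M_1$. After the known clusters are subtracted, the rows of $Y$ are independent with law $\mathcal N(0,I+\sigma_0^2vv^\top)$ or $\mathcal N(0,I+\sigma_0^2v'v'^\top)$. The Kullback–Leibler divergence between the two laws of $Y$ is

$$\frac{q\sigma_0^4\,(m^2-(m-1)^2)}{2(1+\sigma_0^2m)}\le\frac{4\theta^2m}q=o(1).$$

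Pinsker's inequality completes the proof. $\square$

## 5 Recovery Algorithm

An active point correlates with the sum of the points in a suitable neighboring interval. A passive point is independent of every such sum. This identifies $\mathcal M$, after which only an ordinary segmentation remains.

*Algorithm $\mathcal A$.*

*Input:* sequence $y_1,\dots,y_N$, numbers $L$ and $M$.

**Step 1.** Mark $n$ if there is an interval of indices $I\not\ni n$ with $\langle y_n,g_I\rangle>4\sqrt{\ln N}\,\|g_I\|$, where $g_I=\sum_{i\in I}y_i$. Stop unless exactly $M$ indices are marked.

**Step 2.** By Bellman's dynamic program [16], divide the marked subsequence into $L$ nonempty consecutive groups with the least sum of squared distances to their centroids.

*Output:* these $L$ groups.

**Theorem 2.** *Algorithm $\mathcal A$ runs in $\mathcal O(N^2(N+q))$ time. If $Z$ is admissible and*

$$\theta\ge2500\Big(\ln N+\sqrt{q\ln N\cdot\min\{1,T_{\max}/m\}}\Big),$$

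*then with probability at least $1-2/N$ its output is both the true partition and the optimal solution of Problem 1.*

*Proof.* The Gram matrix takes $\mathcal O(qN^2)$ time. With prefix sums of its entries, each test and each segment cost takes constant time. Both steps then take $\mathcal O(N^3)$ time.

For $n\notin\mathcal M$, the variable $\langle y_n,g_I\rangle/\|g_I\|$ is standard. So the probability that some passive index is marked is at most $N^{-5}$.

Let $n\in\mathcal M_l$ and $x=x_l$. Put $h=1$ if $T_{\max}\ge m$, and $h=\lfloor m/2\rfloor$ otherwise. Let $I$ be the span of $h$ consecutive elements of $\mathcal M_l$ on one side of $n$. Then $g_I/h=x+\sqrt\rho\,w$, where $w$ is standard and $\rho=|I|/h^2\le3\min\{1,T_{\max}/m\}$. Except with probability $2N^{-8}$,

$$\frac{\langle x,g_I\rangle}{\|g_I\|}\ge\frac{\|x\|^2-4\|x\|\sqrt{\rho\ln N}}{\|x\|+\sqrt{\rho q}+4\sqrt{\rho\ln N}}\ge\min\Big\{\frac{\|x\|}6,\frac{\|x\|^2}{4\sqrt{\rho q}}\Big\}>8\sqrt{\ln N}.$$

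The noise in $y_n$ adds an independent standard variable to this ratio. Hence $n$ is marked except with probability $3N^{-8}$.

If exactly $\mathcal M$ is marked and the conclusion of Theorem 1 holds, Step 2 returns the true partition. The failure probabilities add up to at most $2/N$. $\square$

*Remark 2.* If $T_{\min}=T_{\max}$, there are at most $N$ possible sets $\mathcal M$. Running Step 2 on each of them solves Problem 1. In this case the threshold of Theorem 1 is attained in polynomial time.

## 6 Fundamentals of Reduction

We need three known facts.

**(A)** (Nelson [17].) Let $\omega$ be standard, and let $U_\varrho$ be the Ornstein–Uhlenbeck operator, which maps $e^{\langle b,\omega\rangle-\|b\|^2/2}$ to $e^{\varrho\langle b,\omega\rangle-\varrho^2\|b\|^2/2}$. For $\nu\ge2$ and $\varrho=(\nu-1)^{-1/2}$, we have $\|U_\varrho f\|_{L^\nu}\le\|f\|_{L^2}$.

**(B)** (See [18].) Let $v$ be a bounded random vector and $h=\sqrt\tau\,v+\omega$, with $\omega$ standard and independent of $v$. Then

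$$\frac d{d\tau}\,\mathbb E\|v-\mathbb E[v\mid h]\|^2=-\mathbb E\|\operatorname{Cov}(v\mid h)\|_F^2 .$$

**(C)** (Tropp [19].) For independent centered $d_1\times d_2$ random matrices $S_i$,

$$\mathbb E\Big\|\sum S_i\Big\|^2=\mathcal O\big(\ln^2(d_1+d_2)\big)\Big(\Big\|\sum\mathbb ES_iS_i^\top\Big\|+\Big\|\sum\mathbb ES_i^\top S_i\Big\|+\mathbb E\max_i\|S_i\|^2\Big).$$

We also use two elementary operations. Gaussian noise of known covariance can be *completed* to any larger covariance by adding independent noise. A matrix $S+W$ with standard $W$ can be *split* into $b$ matrices $S/\sqrt b+W_i$ with independent standard $W_i$. To do so, append $b-1$ standard matrices and mix by an orthogonal matrix whose first column has all entries $1/\sqrt b$.

Let $Q(\zeta,\sigma)$ be the law of $x\zeta^\top+W$, where $\zeta\in\mathbb R^N$, $x\sim\mathcal N(0,\sigma^2I_q)$, and $W$ is standard and independent of $x$. The next lemma shifts an unknown $\zeta$ by a known vector, at the price of one weak observation of $\zeta$.

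**Lemma 2.** *Let $d\in\mathbb R^N$, $\sigma>0$, and $a>0$ be known, with $a\ge6\sigma^2\sqrt q\,\|d\|$. Without knowing $\zeta$, one can in polynomial time turn independent samples $Y\sim Q(\zeta,2\sigma)$ and $h\sim\mathcal N(a\zeta,I_N)$ into a matrix whose law is within $1/q$ of $Q(\zeta+d,\sigma)$.*

*Proof.* Draw $\tilde x\sim\mathcal N(0,\sigma^2I_q)$ and a standard $W_1$, and put $G=\tilde xd^\top+W_1/\sqrt2$. Given $G$, the vector $\tilde x$ has law $\mathcal N(\hat x,\hat\sigma^2I_q)$, where

$$\hat\sigma^2=\frac{\sigma^2}{1+2\sigma^2\|d\|^2},\qquad\hat x=2\hat\sigma^2Gd .$$

The coordinates of $\hat x$ are independent centered Gaussian variables of variance $\sigma^2-\hat\sigma^2\le2\sigma^4\|d\|^2$. So $\|\hat x\|^2\le8q\sigma^4\|d\|^2\le a^2/4$ except with probability $1/q$.

Write $Y=x'\zeta^\top+W'$ and $h=a\zeta+\omega$, and put $x=\hat x+\frac{\hat\sigma}{2\sigma}x'$. The pair $(x,G)$ has the same law as $(\tilde x,G)$. Thus $G-xd^\top$ is independent of $x$ and has independent $\mathcal N(0,1/2)$ entries. Compute

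$$\frac{\hat xh^\top}a+\frac{\hat\sigma}{2\sigma}Y=x\zeta^\top+\Big(\frac{\hat x\omega^\top}a+\frac{\hat\sigma}{2\sigma}W'\Big).$$

Given $(x,G)$, the columns of the bracket are independent centered Gaussian vectors with a known covariance. If $\|\hat x\|\le a/2$, this covariance is at most $I/2$. Complete it to $I/2$ and add $G$. The result is $x(\zeta+d)^\top$ plus independent standard noise. $\square$

From now on we work in regime (1) with $\beta<\beta_1$. Put $\bar\alpha=\min\{\alpha,1\}$ and $\delta=\beta_1-\beta$. Fix an integer $c\ge4(\gamma+9)/\min\{\delta,\bar\alpha\}$, and let

$$r=\lfloor\bar\alpha c^2\rfloor-2c,\qquad r_0=\Big\lceil\frac{(1-\bar\alpha)c^2}2\Big\rceil,\qquad r_1=\Big\lfloor\frac{\gamma c^2}{2+1/c}\Big\rfloor-1 .$$

Then $1\le r\le c^2$, $0\le r_0\le c^2$, and $r_1\ge1$. We take $m=k^{c^2}$ with an integer $k\to\infty$. All estimates are for large $k$, and implied constants may depend on $c$. Put $P=k^{2r_0}$ and $\Gamma=k^{3c}$. We have

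$$\sqrt P\le k\,m^{(1-\bar\alpha)/2},\qquad k^{(\gamma+9)c}\le m^{\min\{\delta,\bar\alpha\}/4},\qquad c^2-r-2r_0\in\{2c-1,2c\}.\tag{3}$$

We now define a random first cluster. Take $P$ ordered trees with roots of level $r$. Nodes of level $0$ are leaves. A node of level $i\ge1$ has $k+2$ children. The first and the last have level $\max\{i-c,0\}$ and are called its *ramps*. The $k$ middle children have level $i-1$ and form its *plateau*.

The total number of leaves is between $Pk^r$ and $P(k+2)^r$. Distribute the numbers $1,\dots,m$ among the leaves, in order, in runs of length $\kappa$ or $\kappa+1$. By (3), $k^{2c-1}/2\le\kappa\le k^{2c}$. Identify each node with the interval of numbers below it. For an internal node $D=[t_-,t_+]$ with ramps $D_-$ and $D_+$, put

$$\varphi_D(t)=\min\Big\{1,\frac{t-t_-}{|D_-|},\frac{t_+-t}{|D_+|}\Big\},\qquad t\in D .$$

This function equals $1$ on the plateau and vanishes at both ends of $D$.

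Give each internal node $D$, of level $i(D)$, a *label* $\xi_D\in\{0,\dots,k-1\}$. For $t=1,\dots,m$ define

$$X(t)=\sum_{D\ni t}\xi_D\,k^{i(D)-1}\varphi_D(t),\qquad n_t=1+\big\lfloor(T-\tfrac12)(t-1)+X(t)\big\rfloor .$$

Here and below, $D\ni t$ ranges over internal nodes. Let $v\in\{0,1\}^N$ be the indicator of $\{n_1,\dots,n_m\}$. The *prior* is the law under which the labels are independent and uniform.

**Lemma 3.** *For all labels, $n_{t+1}-n_t\in\{T-1,T\}$. The index $n_m\le mT$ does not depend on the labels. The sets of possible values of $n_t$ for different $t$ are disjoint. Each value of $n_t$ arises from at most $k^c$ tuples $(\xi_D)_{D\ni t}$.*

*Proof.* A ramp of a node of level $i$ has length at least $\kappa k^{i-c}$. Only nodes containing both $t$ and $t+1$ contribute to $X(t+1)-X(t)$. So $|X(t+1)-X(t)|\le rk^c/\kappa\le1/2$, which gives the first claim. The second follows from $X(m)=0$, and the third from $0\le X(t)<k^r\le T/4$.

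Passing to a ramp lowers the level by $c$ or reaches a leaf. Hence $t$ lies on a ramp of at most $\lceil r/c\rceil\le c$ nodes. Fix their labels. The other nodes contribute the integer $\sum\xi_Dk^{i(D)-1}$ to $X(t)$. The value of $n_t$ determines this integer, and therefore its digits in base $k$. $\square$

**Lemma 4.** *Fix the labels of an internal node $D$ and of its ancestors, and draw the labels below $D$ from the prior. For arbitrary integers $n'_t$, let $R=|\{t\in D:n_t=n'_t\}|$. Then*

$$\mathbb Ee^{\tau R}\le1+\Gamma\tau\qquad\text{for }0\le\tau\le1/\Gamma .$$

*Proof.* For $S\subseteq D$ define $w_D(S)=|S|$ if $D$ is a leaf, and otherwise

$$w_D(S)=\sum_{C\text{ a ramp}}w_C(S\cap C)+\frac1k\sum_{C\text{ in the plateau}}w_C(S\cap C).$$

At level $i$ we have $w_D(D)\le3^i(\kappa+1)$. Let $R(S)$ count the coincidences with $t\in S$. We show by induction on $i$ that, for fixed ancestor labels and with $\xi_D$ also random,

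$$\mathbb Ee^{\tau R(S)}\le1+2^{i+1}\tau w_D(S).\tag{4}$$

For a leaf this holds because $\tau|S|\le1$.

For an internal node, the descendants of $D$ contribute a number in $[0,k^{i-1}-1]$ to $X(t)$. So if $t$ is on the plateau, at most one value of $\xi_D$ allows $n_t=n'_t$. Let $S_\xi$ consist of the elements of $S$ on the ramps and those plateau elements of $S$ for which this value is $\xi$. Put

$$u_\xi=2^i\tau\sum_{C\text{ a child}}w_C(S_\xi\cap C)\le6^r(k+2)(\kappa+1)\tau\le\Gamma\tau/2 .$$

Given $\xi_D=\xi$, the children are independent. The conditional expectation of $e^{\tau R(S)}$ is therefore at most $e^{u_\xi}\le1+2u_\xi$. Averaging over $\xi$ gives (4). The same conditional bound with $S=D$ is the assertion of the lemma. $\square$

A *hint of strength $a$* is a vector $h=av+\omega$, where $v$ has the prior law and $\omega$ is standard and independent of $v$. Given $h$, the posterior law of the labels is a product over the trees. It can be sampled from the roots downwards. If the ancestors of $D$ have labels $\boldsymbol\xi$, then $\xi_D=\xi$ has probability

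$$\pi_D(\xi\mid\boldsymbol\xi)=\frac{\Lambda_D(\boldsymbol\xi,\xi)}{\sum_{\xi'}\Lambda_D(\boldsymbol\xi,\xi')},\qquad\Lambda_D(\boldsymbol\xi,\xi)=\mathbb E\prod_{t\in D}e^{ah_{n_t}-a^2/2}.$$

The expectation is over prior labels below $D$. There are at most $m^2$ numbers $\Lambda_D(\boldsymbol\xi,\xi)$. A pass from the leaves to the roots computes them, and a pass back computes $\mathbb E[v\mid h]$.

**Lemma 5.** *We have $\|\mathbb Ev\|^2\le\Gamma P$. If $a^2\le1/(k\Gamma)$, then:*

*(1) with probability $1-o(1)$, all probabilities $\pi_D(\xi\mid\boldsymbol\xi)$ are at most $4/k$;*

*(2) $\mathbb E\|\operatorname{Cov}(v\mid h)\|_F^2\le P(9\Gamma\ln m)^2$.*

*Proof.* The quantity $\|\mathbb Ev\|^2$ is the expected overlap of two independent prior samples. By Lemmas 3 and 4, each tree contributes at most $\Gamma$.

(1) Fix $v,D,\boldsymbol\xi,\xi$. Let $v',v''$ be independent samples of the indicator of $\{n_t:t\in D\}$ with these labels fixed. Put $R_1=\langle v',v\rangle$, $R_2=\langle v'',v\rangle$, and $R_3=\langle v',v''\rangle$. As a function of $\omega$,

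$$\Lambda_D=\mathbb E_{v'}\big[e^{a^2R_1}e^{a\langle\omega,v'\rangle-a^2\|v'\|^2/2}\big].$$

Its mean lies in $[1,1+1/k]$ by Lemma 4. Apply (A) with $\nu=6c^2$:

$$\|\Lambda_D-\mathbb E\Lambda_D\|_{L^\nu}^2\le\mathbb E\big[e^{a^2(R_1+R_2)}\big(e^{(\nu-1)a^2R_3}-1\big)\big]\le\max_i\mathbb Ee^{(\nu+1)a^2R_i}-1\le\frac{\nu+1}k .$$

The last two steps use convexity and Lemma 4. By Markov's inequality, $\Lambda_D\notin[1/2,2]$ has probability $\mathcal O(k^{-\nu/2})=\mathcal O(m^{-3})$. A union bound proves (1).

(2) The covariance is block diagonal over the trees, so consider one tree. Its covariance is at most its second moment matrix. Hence its squared Frobenius norm is at most $\mathbb E[R^2\mid h]$, where $R\le m$ is the overlap of two independent posterior samples $v',v''$ on this tree.

Let $\ell_{v'}(h)=e^{a\langle h,v'\rangle-a^2\|v'\|^2/2}$, and let $\ell(h)$ be its prior mean. Relative to a standard $h$ and two independent prior samples, the triple $(h,v',v'')$ has density $\ell_{v'}\ell_{v''}/\ell$. The event $\ell<m^{-2}$ has probability at most $m^{-2}$, and the Gaussian mean of $\ell_{v'}\ell_{v''}$ is $e^{a^2R}$. With $\rho=8\Gamma\ln m$ we obtain

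$$\mathbb ER^2\le\rho^2+1+m^4\,\mathbb E_{\rm prior}\big[e^{a^2R};R>\rho\big]\le\rho^2+1+m^4e^{-\rho/(2\Gamma)}\,\mathbb E_{\rm prior}e^{R/\Gamma}\le\rho^2+3 .$$

Summing over the trees proves (2). $\square$

Next we express a centered posterior sample as a linear function of a clique tensor. Put $s=r+r_0+r_1$ and $B=\lceil k^{1+1/c}\rceil$. Let $V_1,\dots,V_s$ be disjoint vertex sets, each made of $k+2$ numbered parts of size $B$. A *transversal* $u_i\in\{0,1\}^{V_i}$ has exactly one entry $1$ in each part.

**Lemma 6.** *Fix a hint for which all $\pi_D(\xi\mid\boldsymbol\xi)\le4/k$, and let $p$ be the posterior mean. One can sample in polynomial time a matrix $A$, with $N$ rows and with columns indexed by $V_1\times\dots\times V_{r+r_0}$, such that:*

*(1) for any fixed transversals, $A(u_1\otimes\dots\otimes u_{r+r_0})=v-p$, where $v$ has exactly the posterior law;*

*(2) with probability $1-o(1)$, $\|A\|\le\Delta$, where $\Delta^2=\sqrt P\,k^{7c}$.*

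*Proof.* First consider one tree. An internal node $D$ of level $i$ that is the $j$-th child of its parent is assigned the $j$-th part of $V_i$. The root is assigned the first part of $V_r$. Draw a *table* of independent entries

$$f(D,\boldsymbol\xi,b)\sim\pi_D(\cdot\mid\boldsymbol\xi),$$

one for each $D$, each tuple $\boldsymbol\xi$ of ancestor labels, and each vertex $b$ in the part assigned to $D$. A tuple $(b_D)_{D\ni t}$ of vertices in the assigned parts determines labels from the root downwards, by $\xi_D=f(D,\boldsymbol\xi,b_D)$. It therefore determines $n_t$.

To $t$ and such a tuple associate the tensor $e_1\otimes\dots\otimes e_r$. If a node $D\ni t$ has level $i$, then $e_i$ is the basis vector of $b_D$. If no such node exists, then $e_i=\mathbf 1_{V_i}/(k+2)$. Let $H$ be the matrix whose row $n$ is the sum of these tensors over all $t$ in the tree and all tuples giving $n_t=n$.

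The inner product of such a tensor with $u_1\otimes\dots\otimes u_r$ is $1$ if all $b_D$ belong to the transversals, and $0$ otherwise. So $H(u_1\otimes\dots\otimes u_r)$ is the indicator of the indices obtained by reading the table at the transversal vertices. The entries read are fresh samples from the $\pi_D$. This indicator therefore has the posterior law on the tree.

To bound $\|H\|$, write $H=H'E$. The rows of $E$ are the tensors above, and $H'$ adds up the rows that give the same $n$.

Group the rows of $E$ by the set of levels that occur. There are at most $2^r$ groups, and within a group two rows are equal or orthogonal. A row determines the lowest internal node containing $t$, so it occurs at most $(k+2)(\kappa+1)$ times. Its squared norm is at most $(B/k)^r=\mathcal O(k^c)$. Hence $\|E\|^2=\mathcal O(k^{3c+1})$.

By the Chernoff bound, except with probability $e^{-\Omega(k^{1/c})}$, every map $f(D,\boldsymbol\xi,\cdot)$ takes each value at most $8B/k$ times. By Lemma 3, each $n$ is then given by at most $k^c(8B/k)^r=\mathcal O(k^{2c})$ tuples. This number bounds $\|H'\|^2$. Consequently

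$$\|H\|^2=\mathcal O(k^{5c+1})\tag{5}$$

outside that event. In all cases $\|H\|$ is bounded by a polynomial in $m$.

Now we combine the trees. Assign to each tree $g$ one of the first $k$ parts in each of $V_{r+1},\dots,V_{r+r_0}$, using each of the $k^{r_0}$ choices for exactly $k^{r_0}$ trees. For each of the $B^{r_0}$ vertex tuples $o$ in the parts assigned to $g$, draw an independent table and form its matrix $H_{g,o}$. Place $H_{g,o}-\mathbb EH_{g,o}$ in the columns whose last $r_0$ coordinates equal $o$. Let $A$ be the sum of these blocks. If $r_0=0$, there is one tree and one empty tuple. The means $\mathbb EH_{g,o}$ are computable, since each tuple for $t$ gives a possible value $n$ of $n_t$ with probability $p_n$.

For each tree exactly one tuple $o$ lies in the transversals. The tables of different trees are independent. This proves (1).

Different trees occupy disjoint rows. Each block row contains $B^{r_0}=\mathcal O(\sqrt P\,k^c)$ blocks, and each block column contains at most $k^{r_0}=\sqrt P$ blocks. There are polynomially many blocks in total, so by (5) the expected maximum of their squared norms is $\mathcal O(k^{5c+1})$. Fact (C) gives

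$$\mathbb E\|A\|^2=\mathcal O\big(\sqrt P\,k^{6c+1}\ln^2m\big)=o(\Delta^2),$$

and (2) follows. $\square$

## 7 Reduction

Suppose that a polynomial-time algorithm $\mathcal B$ has the following property for some fixed $\varepsilon>0$. For all large $m$ and every admissible signal in regime (1), it outputs a set $S$ of $m$ indices with

$$\Pr\big(|S\cap\mathcal M_1|\ge\varepsilon m\big)\ge\varepsilon.\tag{6}$$

We use $\mathcal B$ to solve Problem 3. Put

$$\mu=1/\ln m,\qquad\eta=m^{-\delta/2},\qquad J=\lceil2/\delta\rceil,\qquad\sigma_j=2^j\sigma_0,\qquad\theta_*=\frac{\mu^2(k+2)^{r_1}}{2\Delta^2\lceil\ln m\rceil}.$$

Since $r_1\ge\gamma c^2/2-\gamma c/4-2$, the bounds (3) give

$$\theta_*\ge m^{\beta_1}k^{-(\gamma+9)c}\ge m^{\beta_1-\min\{\delta,\bar\alpha\}/4}.\tag{7}$$

*Algorithm $\mathcal R$.*

*Input:* an $s$-uniform hypergraph with $K=s(k+2)$ parts of size $B$, grouped into $V_1,\dots,V_s$.

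**Step 1.** Consider each tuple in $V_1\times\dots\times V_s$. If it is a hyperedge, draw an $\mathcal N(\mu,1)$ variable. Otherwise draw from the density proportional to $(2\phi(z)-\phi(z-\mu))_+$, where $\phi$ is the standard density. Arrange the results in a matrix whose rows are indexed by the last $r_1$ coordinates. It has $((k+2)B)^{r_1}\le q$ rows; append standard rows to reach $q$. Split it into $\lceil\ln m\rceil$ copies. Run Steps 2–6 independently on each copy.

**Step 2.** Draw $v^\circ$ from the prior and hints $h_j=\eta^jv^\circ+\omega_j$, $j=1,\dots,J$, with independent noises. Discard $v^\circ$. Let $h_{J+1}$ be standard. Put $p_0=0$, and for $j=1,\dots,J+1$ compute the posterior mean $p_j=\mathbb E[v\mid h_1,\dots,h_{j-1}]$.

**Step 3.** Sample the matrix $A$ of Lemma 6 for the posterior given $h_1,\dots,h_J$. End this run if $\|A\|>\Delta$. Multiply the copy on the right by $A^\top/\Delta$, complete its noise to standard, and split the result into $Y'$ and $Y''$.

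**Step 4.** Multiply $Y'$ on the left by a uniformly random orthogonal matrix and by the scalar $\sigma_{J+1}\chi/\sqrt{\theta_*}$, where $\chi^2$ is chi-squared with $q$ degrees of freedom. End this run if the scalar exceeds $1$. Complete the noise to standard and call the result $Y_{J+1}$.

**Step 5.** For $j=J+1,\dots,1$, apply the procedure of Lemma 2 to $Y_j$ and $h_j-\eta^jp_j$, with $d=p_j-p_{j-1}$, $\sigma=\sigma_{j-1}$, and $a=\eta^j$. Call the result $Y_{j-1}$. End this run if the procedure cannot be applied.

**Step 6.** Add to $Y_0$ the centers $x_2,\dots,x_L$ from (2), each $m$ times, at the indices $n_m+T,n_m+2T,\dots$. Run $\mathcal B$ for its allotted time. Accept if it returns an $m$-element set $S$ with $\|Y''\mathbf 1_S\|^2/m>q+\sqrt q\ln m$.

*Output:* "a clique is planted" if at least one run accepts.

The negative part of $2\phi(z)-\phi(z-\mu)$ is supported on $z>(\ln2)/\mu$, so its mass is smaller than any power of $1/m$. Step 1 thus maps a fair bit to a standard variable, up to an error of that size. At a total cost of $o(1)$, we may assume that the copies have independent standard noise. Their signal is zero under the null hypothesis. Under the alternative it is $\mu\lceil\ln m\rceil^{-1/2}u_1\otimes\dots\otimes u_s$, where the $u_i$ are the transversals formed by the clique.

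**Lemma 7.** *Fix a planted clique and one run, and define $v$ by Lemma 6(1). The joint law of $(v,Y_0)$ is within $o(1)$ of the law in which $v$ is drawn from the prior and $Y_0\sim Q(v,\sigma_0)$. With probability $1-o(1)$, we also have $\|p_{J+1}\|\le2m^{1/2-\bar\alpha/4}$.*

*Proof.* The hints $h_1,\dots,h_j$ are equivalent to a single hint of squared strength $\sum_{i\le j}\eta^{2i}$. By (3), this is at most $2m^{-\delta}\le1/(k\Gamma)$, so Lemma 5 applies. The posterior means form a martingale. Fact (B) and Lemma 5 therefore give

$$\|p_1\|^2\le\Gamma P,\qquad\mathbb E\|p_{j+1}-p_j\|^2\le\eta^{2j}P(9\Gamma\ln m)^2\quad(1\le j\le J).$$

Hence, with probability $1-o(1)$,

$$\|p_j-p_{j-1}\|\le\eta^{j-1}\sqrt P\,k^{4c},\qquad j=1,\dots,J+1.\tag{8}$$

Summing (8) and using (3) bounds $\|p_{J+1}\|$ as claimed. Also $\theta\sqrt{P/q}\le km^{-\delta}$, so (8) implies

$$6\sigma_{j-1}^2\sqrt q\,\|p_j-p_{j-1}\|=\mathcal O\big(m^{-\delta}k^{4c+1}\big)\,\eta^{j-1}\le\eta^j .$$

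Thus the condition on $a$ in Lemma 2 holds throughout Step 5.

The hints $h_1,\dots,h_J$ have their correct marginal law, and given them $v$ has the posterior law. Therefore $v$ has the prior law, and $h_1,\dots,h_J$ are conditionally independent hints *about $v$*. The standard vector $h_{J+1}$ may also be replaced by a hint about $v$ of strength $\eta^{J+1}$. This changes the joint law by at most $\eta^{J+1}\sqrt m=o(1)$.

By Lemmas 5 and 6, Step 3 succeeds with probability $1-o(1)$. Both $Y'$ and $Y''$ then have signal $x_*(v-p_{J+1})^\top$, where $\|x_*\|^2=\theta_*$. Their noises are standard and independent of each other, the hints, and the tables. By (7), $\theta_*/\theta\to\infty$, so Step 4 also succeeds with probability $1-o(1)$.

Up to an error $o(1)$ in the joint law, we have thus established the following statement for $j=J+1$:

$$\text{given }(v,h_1,\dots,h_j),\text{ the matrix }Y_j\text{ has law }Q(v-p_j,\sigma_j).\tag{9}$$

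The vector $p_j$ does not depend on $h_j$. So (9) implies that $Y_j$ and $h_j$ are independent given $(v,h_1,\dots,h_{j-1})$. Under this conditioning, apply Lemma 2 with $\zeta=v-p_j$. Since $\zeta+d=v-p_{j-1}$, we obtain (9) for $j-1$, with a further error $o(1)$. The number of steps is constant, and (9) for $j=0$ is the assertion. $\square$

We can now prove the main result.

**Theorem 3.** *Assume Conjecture 1. Fix $\alpha,\gamma,\varepsilon>0$, $\lambda\ge0$, and*

$$0<\beta<\frac{\gamma-1+\min\{\alpha,1\}}2 .$$

*In regime (1), no randomized polynomial-time algorithm outputs, for all large $m$ and all admissible signals, a set of $m$ indices that contains at least $\varepsilon m$ elements of $\mathcal M_1$ with probability at least $\varepsilon$. In particular, none solves Problem 2 on all these signals with probability at least $\varepsilon$.*

*Proof.* Suppose that $\mathcal B$ satisfies (6). Algorithm $\mathcal R$ runs in time polynomial in $m=k^{c^2}$, and hence in the size of its input. In each run, the set $S$ is independent of the noise in $Y''$.

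Under the null hypothesis, $\|Y''\mathbf 1_S\|^2/m$ is chi-squared with $q$ degrees of freedom. By Chebyshev's inequality, a run accepts with probability at most $2/\ln^2m$. So $\mathcal R$ errs with probability $o(1)$.

Under the alternative, fix the clique. By Lemmas 3 and 7, the input of $\mathcal B$, jointly with $v$, is within $o(1)$ of a mixture of admissible instances with $\mathbf 1_{\mathcal M_1}=v$. With probability at least $\varepsilon-o(1)$, therefore,

$$\langle v-p_{J+1},\mathbf 1_S\rangle\ge\varepsilon m-\|p_{J+1}\|\sqrt m\ge\varepsilon m/2 .$$

In this case $\|Y''\mathbf 1_S\|^2/m$ is a noncentral chi-squared variable with noncentrality $\psi\ge\theta_*\varepsilon^2m/4$. By (7), $\psi=\Omega(\sqrt{qm})$. Its mean is $q+\psi$ and its variance is $2q+4\psi$, so it exceeds the threshold of Step 6 with probability $1-o(1)$.

Each run thus accepts with probability at least $\varepsilon-o(1)$. Given the clique, the $\lceil\ln m\rceil$ runs are independent, so $\mathcal R$ errs with probability $o(1)$. Since $K^{1+1/(2c)}\le B\le K^2$, this contradicts Conjecture 1. $\square$

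**Corollary 1.** *Assume Conjecture 1, and let $\max\{0,\beta_0\}<\beta<\beta_1$ in regime (1). For every admissible signal, the optimum of Problem 1 is the true partition with probability $1-o(1)$. Yet no randomized polynomial-time algorithm finds this optimum, for all large $m$ and all admissible signals, with probability bounded away from zero.*

This follows from Theorems 1 and 3.

*Remark 3.* The constructed signals remain feasible when $T_{\min}$ is decreased. So Theorem 3 also holds with any $T_{\min}<T_{\max}$, and when the constraints on the gaps are dropped.

*Remark 4.* As is usual for such reductions (see [7]), we have used exact real arithmetic, and $\mathcal B$ is understood to read its input to polynomially many bits. Carrying out $\mathcal R$ with a sufficiently large polynomial number of bits changes its output law by $o(1)$.

## 8 Conclusion

For polynomially related parameters, and assuming the partite hypergraph planted clique conjecture, we have determined the exponent of the signal strength needed to partition a noisy sequence into its clusters in polynomial time. A simple correlation algorithm attains it for any number of clusters.

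Strict periodicity lets a polynomial-time algorithm match the least-squares criterion. Under the conjecture, an uncertainty of one sample in the gaps removes this advantage. For $q\ge m$ it raises the required squared separation by a factor of $\sqrt{\min\{T,m\}}$, up to subpolynomial terms.

It remains open whether the lower bound follows from the planted clique conjecture for graphs. It would also be of interest to determine the logarithmic factors, which may depend on $T_{\max}-T_{\min}$.

## References

1. Kel'manov, A., Mikhailova, L., Khamidullin, S., Khandeev, V.: An approximation algorithm for a problem of partitioning a sequence into clusters with restrictions on their cardinalities. In: DOOR 2016. LNCS, vol. 9869. Springer (2016)
2. Kel'manov, A.V., Pyatkin, A.V.: On complexity of some problems of cluster analysis of vector sequences. J. Appl. Ind. Math. **7**(3), 363–369 (2013)
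3. Brennan, M., Bresler, G.: Reducibility and statistical-computational gaps from secret leakage. In: COLT (2020)
4. Luo, Y., Zhang, A.R.: Open problem: average-case hardness of hypergraphic planted clique detection. In: COLT (2020)
5. Kel'manov, A.V., Khamidullin, S.A., Khandeev, V.I.: A fully polynomial-time approximation scheme for a sequence 2-cluster partitioning problem. J. Appl. Ind. Math. **10**(2), 209–219 (2016)
6. Berthet, Q., Rigollet, P.: Complexity theoretic lower bounds for sparse principal component detection. In: COLT (2013)
7. Ma, Z., Wu, Y.: Computational barriers in minimax submatrix detection. Ann. Stat. **43**(3), 1089–1116 (2015)
8. Brennan, M., Bresler, G., Huleihel, W.: Reducibility and computational lower bounds for problems with planted sparse structure. In: COLT (2018)
9. Wang, G., Lou, M., Pananjady, A.: Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535 (2023)
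10. Schramm, T., Wein, A.S.: Computational barriers to estimation from low-degree polynomials. Ann. Stat. **50**(3), 1833–1858 (2022)
11. Even, B., Giraud, C., Verzelen, N.: Computation-information gap in high-dimensional clustering. In: COLT (2024)
12. Bresler, G., Jiang, T.: Detection-recovery and detection-refutation gaps via reductions from planted clique. In: COLT (2023)
13. Benjamini, I., Pemantle, R., Peres, Y.: Unpredictable paths and percolation. Ann. Probab. **26**(3), 1198–1211 (1998)
14. Arias-Castro, E., Candès, E.J., Helgason, H., Zeitouni, O.: Searching for a trail of evidence in a maze. Ann. Stat. **36**(4), 1726–1757 (2008)
15. Bolthausen, E.: An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys. **325**, 333–366 (2014)
16. Bellman, R.: On the approximation of curves by line segments using dynamic programming. Commun. ACM **4**(6), 284 (1961)
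17. Nelson, E.: The free Markoff field. J. Funct. Anal. **12**, 211–227 (1973)
18. Payaró, M., Palomar, D.P.: Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory **55**(8), 3613–3628 (2009)
19. Tropp, J.A.: The expected norm of a sum of independent random matrices: an elementary approach. In: High Dimensional Probability VII. Birkhäuser (2016)
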